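# Agnostic Preference Completion: The Optimal Approximation Ratio Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative ranking without a noise model. Users compare random pairs of items, the outcomes are arbitrary, and the goal is to misorder few pairs relative to the best rank-$r$ score matrix. Let $d$ be the total number of users and items. We determine the best approximation ratio available in polynomial time when comparisons are scarce:

*(a)* For every fixed $r$ and $\epsilon$, a polynomial-time algorithm uses $O(d)$ comparisons to find a rank-$r$ matrix whose error is at most twice the optimum plus $\epsilon$. It needs no link function, margin, incoherence or transitivity, and the outcomes may be chosen by an adversary.

*(b)* If noisy 3XOR is hard, then no polynomial-time algorithm has a smaller ratio. This holds even at rank one, with uniformly sampled comparisons, with $d^{1.499}$ of them, and with no restriction on the form of the predictor.

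## 1 Introduction

A recommendation system records which of two items a user preferred, and must predict the comparisons it has not recorded. Each user answers too few questions to be ranked alone. Park, Neeman, Zhang, Sanghavi and Dhillon [23] pool the users by fitting a low-rank score matrix $X$, where $X_{ij}>X_{ik}$ predicts that user $i$ prefers item $j$ to item $k$. They pose a rank-constrained empirical risk minimization problem and set it aside as NP-hard. They then prove that a convex relaxation nearly minimizes a Lipschitz loss from a nearly linear number of comparisons.

The quantity measured in their first experiment is the fraction of comparisons predicted correctly. If the data follow a low-rank probabilistic model, a suitable convex loss controls this fraction. Real preferences can be cyclic, careless or dishonest, and a low-rank matrix may explain only most of them. We therefore return to the original problem: *with few comparisons per user, how close can an efficient algorithm come to the ranking error of the best rank-$r$ matrix?*

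**Our contributions:** Write $\mathrm{OPT}_r$ for that best error. For fixed $r\ge2$, and under a standard hardness assumption, we show that the error one can guarantee efficiently is exactly
$$\min\{2\,\mathrm{OPT}_r,\ 1/2\},$$
up to an arbitrarily small additive term. The answer is the same at all sample sizes from a large multiple of $d$ up to $d^{3/2-\beta}$, for any $\beta>0$.

**(a)** *A factor-two algorithm.* We partition users and items until the residuals have no correlation with a family of user–item tests, and then fit a matrix that is constant on the resulting blocks. The partitions need not reveal the best matrix. The main step is an inequality for comparisons of independent random variables, which shows that whatever remains hidden can at most halve the error.

**(b)** *A matching lower bound.* We encode noisy parity equations as preferences. A rank-one matrix predicts about three quarters of these preferences, yet they look like coin flips to an efficient learner.

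The number of comparisons per user is exponential in $r$ for arbitrary matrices. It is polynomial in $r$ for bounded matrices judged at a fixed margin. The running time has a very large constant factor, so the result identifies a computational limit and is not a practical method.

### 1.1 Related Work

To our knowledge, no earlier polynomial-time algorithm was known to achieve any constant ratio against all rank-$r$ matrices from a nearly linear number of arbitrary comparisons.

**Many rankings under a noise model.** Lu and Negahban [21] and Negahban et al. [22] recover a low-rank matrix under the Bradley–Terry–Luce model. Li, Simchi-Levi and Sun [20] give recent ranking guarantees for bounded low-rank scores. Gunasekar et al. [12] and Katz-Samuels and Scott [17] allow monotone transformations of the scores. In these works the observations come from an underlying score matrix. Here the matrix is only a benchmark.

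**Convex surrogates.** The closest earlier guarantee is that of Park et al. [23], which also compares against a benchmark, but in a surrogate loss. For linear classifiers, Ben-David et al. [6] show that passing from any convex surrogate to classification error can cost a factor proportional to the inverse margin. Our ratio does not depend on a margin.

**One ranking with arbitrary comparisons.** For a single user, the problem is minimum feedback arc set in tournaments. It has constant-factor algorithms [1, 7] and an approximation scheme [18]. Hazan, Kale and Shalev-Shwartz [14] predict as well as the best single ranking from a nearly linear number of comparisons. The factor two is therefore a cost of personalization. Our key inequality extends the known fact that every ordering of a regular tournament reverses at least a quarter of its edges; see [16].

**Limits from random constraint satisfaction.** Daniely, Linial and Shalev-Shwartz [8] used random formulas to prove sample lower bounds for efficient improper learning. Barak and Moitra [5] connected 3XOR to the $d^{3/2}$ barrier in tensor completion. Our reduction follows their approach. The new point is that it gives a constant that an algorithm matches.

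**Regularity lemmas.** The refinement procedure is an energy-increment argument in the style of Frieze and Kannan [10], with the cut-norm algorithm of Alon and Naor [3] as its search step. Replacing labels by cell averages that pass a family of tests is also the idea behind [27], multicalibration [15] and omnipredictors [11]. Those arguments normally include the benchmark predictors among the tests. Our lower bound rules out doing so efficiently.

## 2 Empirical Risk Minimization (ERM)

There are $d_1$ users and $d_2$ items, and $d=d_1+d_2$. The data are $m$ labeled triples $(I,J,K,Y)$, where $Y=1$ if user $I$ preferred item $J$ to item $K$, and $Y=-1$ otherwise. We write $\hat{\mathbb E}$ for the average over the data. The letter $C$ denotes a universal constant that may change between occurrences.

For $X\in\mathbb R^{d_1\times d_2}$, define
$$T_X(i,j,k)=\operatorname{sign}(X_{ij}-X_{ik}),\qquad \hat R(X)=\tfrac12-\tfrac12\hat{\mathbb E}[Y\,T_X],$$
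with $\operatorname{sign}(0)=0$. Thus $\hat R(X)$ is the fraction of misordered comparisons, counting a tie as half an error. With this loss, the ERM problem of [23] is
$$\text{minimize }\ \hat R(X)\qquad\text{subject to }\ \operatorname{rank}(X)\le r.\tag{1}$$
Its value is denoted by $\widehat{\mathrm{OPT}}_r$.

When the labeled triples are i.i.d., the expected risk of a predictor $T:[d_1]\times[d_2]^2\to[-1,1]$ is $R(T)=\frac12-\frac12\mathbb E[YT]$. We write $R(X)=R(T_X)$ and $\mathrm{OPT}_r=\min_{\operatorname{rank}X\le r}R(X)$.

An exact solution of (1) has risk at most $\mathrm{OPT}_r+\epsilon$ with high probability once $m\ge Crd\,\epsilon^{-2}\log(1/\epsilon)$; see Lemma A.1(b). The obstacle to ratio one is therefore computational.

## 3 Restriction to Block Matrices

Let $\mathcal A$ be a partition of the users and $\mathcal B$ a partition of the items. A *block matrix* is constant on $A\times B$ for all cells $A\in\mathcal A$ and $B\in\mathcal B$. A *box* is a set $A\times B\times B'$ with $A\in\mathcal A$ and $B,B'\in\mathcal B$. Our estimator solves
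$$\text{minimize }\ \hat R(Z)\qquad\text{over block matrices $Z$ with }\operatorname{rank}(Z)\le r.\tag{2}$$

Suppose each partition has at most $N$ cells. Then $T_Z$ is determined by at most $N^3$ signs. The sign patterns realizable at rank $r$ can be listed by Tarski's decision procedure [26], in time depending only on $N$ and $r$. So (2) is tractable for constant $N$. Section 4 explains how to choose the partitions.

### 3.1 Analytic results

Our only statistical assumption concerns which comparisons are observed.

**Assumption 3.1.** The triples are i.i.d. with law $p_{ijk}=a_ib_jb_k$, for some probability vectors $a$ and $b$.

The user activities $a$ and item popularities $b$ are unknown, and may be arbitrarily uneven.

**Theorem 3.1.** *For every $r\ge1$ and $\epsilon\in(0,1/2)$ there is a deterministic algorithm with running time $c(r,\epsilon)(m+d)^C$ and the following guarantee. Suppose that Assumption 3.1 holds and*
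$$m\ge(C/\epsilon)^{Cr}\,d.$$
*Then with probability at least $1-e^{-d}$ over the triples, simultaneously for every choice of labels, the output $\hat X$ has rank at most $r$ and*
$$\hat R(\hat X)\le\min\{2\,\widehat{\mathrm{OPT}}_r,\ 1/2\}+\epsilon.$$
*If the labeled triples are i.i.d., then with probability at least $1-e^{-d}$,*
$$R(\hat X)\le\min\{2\,\mathrm{OPT}_r,\ 1/2\}+\epsilon.$$

In the first statement, the labels may be chosen after all the triples have been seen.

The lower bound uses the usual hardness assumption for noisy 3XOR, also called 3-sparse learning parity with noise. It goes back to Feige [9] and Alekhnovich [2], and is supported by sum-of-squares lower bounds [19]. See [4] for a recent account.

**Assumption 3.2.** Fix any $\eta,\beta\in(0,1/2)$. Draw $n^{3/2-\beta}$ independent uniform triples $(i,j,k)$ of distinct elements of $[n]$, each with a sign $y$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these two cases:

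- *Null:* the signs are independent and uniform.
- *Planted:* $y=x_ix_jx_k$ for one uniformly random $x\in\{\pm1\}^n$, and each $y$ is then flipped independently with probability $\eta$.

**Theorem 3.2.** *Suppose that Assumption 3.2 holds. Fix $\theta\in(0,1/4]$ and $\epsilon,\beta\in(0,1/2)$. Let $d_1=d_2=n$, and let the triples be uniform. Consider any randomized polynomial-time algorithm that receives $m\le n^{3/2-\beta}$ i.i.d. labeled triples and outputs a predictor $\hat T$. For all large $n$, there is a distribution of labels such that*
$$\mathrm{OPT}_2\le\theta+\epsilon\qquad\text{and}\qquad\mathbb E\,R(\hat T)\ge2\theta-\epsilon.$$
*For $\theta=1/4$, the same holds with $\mathrm{OPT}_1$ in place of $\mathrm{OPT}_2$.*

The two theorems show that the optimal ratio is two at every fixed rank. For $r\ge2$ they match at every noise level. They also locate a threshold at 25%. If $\mathrm{OPT}_r$ is bounded below $1/4$, an efficient algorithm beats random guessing with $O(d)$ comparisons. Above $1/4$, it may fail to do so even with $d^{1.499}$ comparisons.

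#### 3.1.1 Bounded scores

Park et al. translate their nuclear norm bound into a statement about rank by assuming bounded entries. In that normalization, the exponential dependence on $r$ disappears if the benchmark is judged at a fixed margin. Let $\hat R_\sigma(X)$ be the fraction of the data with $Y(X_{IJ}-X_{IK})<\sigma$.

**Theorem 3.3.** *For all $\sigma,\epsilon\in(0,1/2)$ there is $D=D(\sigma,\epsilon)$ such that the following holds for every $r$. Under Assumption 3.1, if $m\ge Dr^Dd$, an algorithm with running time $c(r,\sigma,\epsilon)(m+d)^C$ outputs a matrix $\hat X$ of rank at most $r+1$ such that, with probability at least $1-e^{-d}$ and for every choice of labels,*
$$\hat R(\hat X)\le2\min\Big\{\hat R_\sigma(X):\operatorname{rank}X\le r,\ \max_{ij}|X_{ij}|\le1\Big\}+\epsilon.$$

#### 3.1.2 Personal item distributions

The ratio is unchanged when different users tend to see different items.

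**Theorem 3.4.** *Suppose instead that $p_{ijk}=a_ib_{ij}b_{ik}$, where each $(b_{ij})_j$ is a probability vector and $b_{ij}\le\kappa b_j$ for some probability vector $b$. Then both error bounds of Theorem 3.1 can be achieved whenever $m\ge c(r,\kappa,\epsilon)d$, in polynomial time for fixed $r,\kappa,\epsilon$. The output is a score matrix whose rank may exceed $r$.*

## 4 Finding the Partitions

Given partitions $\mathcal A,\mathcal B$, let $g(i,j,k)$ be the average observed label in the box containing $(i,j,k)$. Set $g=0$ on boxes with no data. Call a function *simple* if it has one of the forms
$$w(j,k)f(i)h(j)\qquad\text{or}\qquad w(j,k)f(i)h(k),$$
where $w,f,h$ take values in $[-1,1]$ and $w$ depends only on the cells of $j$ and $k$.

For fixed $w$, finding a simple function that correlates with $Y-g$ is a matrix problem. Alon and Naor [3] give a deterministic polynomial-time algorithm that takes a matrix $M$ and returns sign vectors $f,h$ with
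$$f^\top Mh\ge c_0\max_{f',h'\text{ sign vectors}}f'^\top Mh',$$
where $c_0>0$ is universal.

> **Algorithm 1: Partition refinement, with tolerance $\gamma$**
>
> 1. Start with $\mathcal A=\{[d_1]\}$ and $\mathcal B=\{[d_2]\}$.
> 2. Compute the box averages $g$.
> 3. For every table $w:\mathcal B^2\to\{\pm1\}$, run the Alon–Naor algorithm on the two matrices
> $$M_{ij}=\hat{\mathbb E}\big[(Y-g)\,w\,\mathbf 1\{I=i,J=j\}\big],\qquad M'_{ik}=\hat{\mathbb E}\big[(Y-g)\,w\,\mathbf 1\{I=i,K=k\}\big].$$
> 4. If some run returns $f,h$ with value at least $c_0\gamma$, split every user cell by $f$ and every item cell by $h$. Return to step 2.
> 5. Otherwise, output a solution $\hat X$ of (2).

**Lemma 4.1.** *On every data set, Algorithm 1 stops with at most $N=2^{\lceil(c_0\gamma)^{-2}\rceil}$ cells in each partition. At that point,*
$$\big|\hat{\mathbb E}[(Y-g)\varphi]\big|\le\gamma\quad\text{for every simple }\varphi.\tag{3}$$

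*Proof.* Suppose step 4 uses the simple function $\varphi$, and let $g'$ be the new box average. Since $\varphi$ is constant on the new boxes,
$$\hat{\mathbb E}g'^2-\hat{\mathbb E}g^2=\hat{\mathbb E}(g'-g)^2\ge\big(\hat{\mathbb E}[(g'-g)\varphi]\big)^2=\big(\hat{\mathbb E}[(Y-g)\varphi]\big)^2\ge c_0^2\gamma^2.$$
As $0\le\hat{\mathbb E}g^2\le1$, there are at most $(c_0\gamma)^{-2}$ splits. At termination, (3) holds for sign-valued $w,f,h$. It extends to values in $[-1,1]$ by multilinearity. ∎

### 4.1 Why simple functions suffice

The predictor $T_X$ depends jointly on a user and two items, so (3) does not control its correlation with the residual. The next lemma measures how much of a comparison can be captured by looking at one item at a time.

**Lemma 4.2.** *Let $s,t$ be independent real random variables with continuous distribution functions $F_s,F_t$. Define*
$$\zeta=F_s+F_t,\qquad\psi=\tfrac12\big(\zeta+\mathbf 1\{\zeta>1\}\big),\qquad z=\psi(s)-\psi(t),\qquad T=\operatorname{sign}(s-t).$$
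*Then for every $g\in[-1,1]$,*
$$\mathbb E\Big[\big|T-z+\tfrac g2\big|+g\big(z-\tfrac g2\big)\Big]\le\tfrac12+\tfrac g2\,\mathbb ET.\tag{4}$$

To see where the factor two comes from, let $Y$ be a label with $\mathbb E[Y\mid s]=\mathbb E[Y\mid t]=g$. Then $\mathbb E[YT]$ is at most the left side of (4), and hence
$$\frac{1-g\,\mathbb ET}2\le2\cdot\frac{1-\mathbb E[YT]}2.$$
The left side is the error after the two scores are redrawn independently of the label. So redrawing the scores at most doubles the error. Drawing one score for each block gives a block matrix, and step 5 does at least as well as that matrix.

### 4.2 Remark on the implementation

The algorithm never estimates $a$ or $b$. When $d$ is below a constant specified in Appendix A, we skip refinement and solve (1) exactly, by solving (2) with singleton cells. The exponent of $m+d$ in the running time is universal. The leading constant is enormous: our bound on the number of tables in step 3 is already triply exponential in $r$.

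## 5 Conclusion

With a bounded number of comparisons per user and item, rank-constrained ranking error can be approximated within a factor of two, whatever the labels are. Assuming noisy 3XOR is hard, no smaller factor is possible with $d^{3/2-\beta}$ comparisons.

Two questions remain. We do not know whether Theorem 3.1 can hold with polynomial dependence on $r$. Also, our hard instances have cyclic preferences, so a smaller ratio may be possible if every user follows some transitive ranking.

## Appendix A. Proof of Theorem 3.1

Here $\mathbb E$ denotes expectation over a fresh example, with the data held fixed. Conditional laws on cells of probability zero may be chosen arbitrarily. Let $\delta\in(0,1/2)$. The proof has three steps.

1. We compare empirical and population averages, uniformly over partitions and low-rank matrices.
2. We replace the benchmark by a matrix with boundedly many distinct rows and columns.
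3. We round that matrix to the algorithm's partitions, using Lemma 4.2.

### A.1 Uniform convergence

**Lemma A.1.** *Each of the following holds with probability at least $1-e^{-d}/3$.*

*(a) Let $L\ge2$ and $m\ge C\delta^{-2}(d\log L+L^3)$. Then $|\hat{\mathbb E}\Phi-\mathbb E\Phi|\le\delta\|\Phi\|_\infty$ for every $\Phi$ that is constant on the boxes of some pair of partitions with at most $L$ cells each.*

*(b) Let $m\ge Crd\,\delta^{-2}\log(1/\delta)$. Then $\hat{\mathbb E}|T_X-T_{X'}|\le\mathbb E|T_X-T_{X'}|+\delta$ for all $X,X'$ of rank at most $r$. For i.i.d. labeled triples, also $|\hat R(X)-R(X)|\le\delta$ for all such $X$.*

*Proof.* For (a), linearity reduces the claim to sign-valued $\Phi$. There are at most $L^d2^{L^3}$ such functions. Apply Hoeffding's inequality and a union bound.

For (b), we follow [25]. By [28, 24], any $M$ quadratic polynomials in $v\le M$ variables have at most $(CM/v)^v$ sign patterns, including patterns with zeros. If $X=UV^\top$, each difference $X_{ij}-X_{ik}$ is quadratic in $rd$ variables. The two bounded function classes therefore have at most $(Cm/(rd))^{2rd}$ restrictions to any $m$ points. Symmetrization bounds their expected uniform deviations by $C\sqrt{rd\log(m/(rd))/m}$. The bounded differences inequality completes the proof. ∎

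### A.2 Reduction to few rows and columns

**Lemma A.2.** *For every $X$ of rank at most $r$, there is $\tilde X$ of rank at most $r$ such that $\mathbb E|T_X-T_{\tilde X}|\le\delta$, and $\tilde X$ has at most $q=(C/\delta)^{r+1}$ distinct rows and at most $q$ distinct columns.*

*Proof.* Write $X_{ij}=\langle u_i,v_j\rangle$ with vectors in $\mathbb R^r$. Give the items the pseudometric
$$\mathbb E|T_X(I,j,K)-T_X(I,j',K)|.$$
Let $e$ be an independent uniform sign. This distance is twice the probability that the open halfspaces with normals $(v_j,1)$ and $(v_{j'},1)$ disagree at the point $e\cdot(u_I,-X_{IK})$.

Haussler's theorem [13] states that an $\alpha$-separated family of sets of VC dimension $V$ has size at most $(C/\alpha)^V$, under any probability measure. Here $V\le r+1$. Hence the items split into at most $q$ classes of diameter at most $\delta/3$. The same argument splits the users, under the distance $\mathbb E|T_X(i,J,K)-T_X(i',J,K)|$.

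Given $(I,J,K)$, independently redraw each coordinate from $a$ or $b$ conditioned on its class. Call the result $(I',J',K')$. When one coordinate is changed, the other two have their product law and are independent of that change. Changing one coordinate at a time gives
$$\mathbb E|T_X(I,J,K)-T_X(I',J',K')|\le\delta.\tag{5}$$

Now draw one representative from each class, independently and with the same conditional laws. Let $\tilde X_{ij}$ be the entry of $X$ at the representatives of $i$ and $j$. Its rank is at most $r$.

Condition on $(I,J,K)$. If $J$ and $K$ are in different classes, then $T_{\tilde X}(I,J,K)$ has the law of $T_X(I',J',K')$. If they are in the same class, it equals zero, which by symmetry is the conditional mean of $T_X(I',J',K')$. By Jensen's inequality and (5), the average of $\mathbb E|T_X-T_{\tilde X}|$ over the representatives is at most $\delta$. Some choice of representatives therefore works. ∎

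### A.3 Rounding to a block matrix

Let $\mathcal A,\mathcal B,g$ be the final partitions and box averages of Algorithm 1. Let $X$ have at most $q$ distinct rows and at most $q$ distinct columns. Fix $\rho>0$, and let $\xi,\xi'$ be independent and uniform on $[0,\rho]$.

For a user $i$ and cells $B,B'$, draw $J$ and $K$ independently from $b$ conditioned on $B$ and $B'$. Let $\psi_{iBB'}$ be the function in Lemma 4.2 for
$$s=X_{iJ}+\xi,\qquad t=X_{iK}+\xi'.$$
For $j\in B$ and $k\in B'$, define
$$\bar T(i,j,k)=\mathbb E_{\xi,\xi'}\operatorname{sign}(X_{ij}+\xi-X_{ik}-\xi'),$$
$$\bar z(i,j,k)=\mathbb E_\xi\,\psi_{iBB'}(X_{ij}+\xi)-\mathbb E_{\xi'}\,\psi_{iBB'}(X_{ik}+\xi').$$

Refine $\mathcal A$ by equality of rows of $X$, and $\mathcal B$ by equality of columns. The refined partitions have at most $L=Nq$ cells. The functions $g,\bar T,\bar z$ are constant on the refined boxes, and $|\bar z|\le3/2$.

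**Proposition A.3.** *On the event of Lemma A.1(a), there is a block matrix $Z$ for $(\mathcal A,\mathcal B)$ with $\operatorname{rank}Z\le\operatorname{rank}X+1$ and*
$$\hat R(Z)\le1-\hat{\mathbb E}[Y\bar T]+6\delta+\big|\hat{\mathbb E}[(Y-g)\bar z]\big|.\tag{6}$$
*If $\rho$ is smaller than every nonzero gap between entries of $X$, then $\bar T=T_X$ and we may take $\operatorname{rank}Z\le\operatorname{rank}X$.*

*Proof.* Define
$$\Phi=\big|\bar T-\bar z+\tfrac g2\big|+g\big(\bar z-\tfrac g2\big).$$
Then $|\Phi|\le5$. For every labeled triple,
$$Y\bar T\le\Phi+(Y-g)\big(\bar z-\tfrac g2\big).$$
Since $g$ is the box average, $\hat{\mathbb E}[(Y-g)g]=0$. Averaging over the data and applying Lemma A.1(a) gives
$$\hat{\mathbb E}[Y\bar T]\le\mathbb E\Phi+5\delta+\big|\hat{\mathbb E}[(Y-g)\bar z]\big|.\tag{7}$$

Condition on $I$ and on the cells of $J$ and $K$. Then $g$ is constant and the two items are independent. Jensen's inequality over $\xi,\xi'$, followed by Lemma 4.2, gives
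$$\mathbb E\Phi\le\tfrac12+\tfrac12\mathbb E[g\bar T].\tag{8}$$

Independently for all cells, draw $i_A$ from $a$ conditioned on $A$, draw $j_B$ from $b$ conditioned on $B$, and draw $\xi_B$ uniformly from $[0,\rho]$. Set
$$Z_{ij}=X_{i_Aj_B}+\xi_B\qquad(i\in A,\ j\in B).$$
This is a block matrix of rank at most $\operatorname{rank}X+1$.

On a box $A\times B\times B'$, the mean of $T_Z$ over these draws equals the conditional mean of $\bar T$ on that box. For $B\ne B'$ this follows from independence. For $B=B'$ both means are zero. Hence some realization satisfies $\mathbb E[gT_Z]\ge\mathbb E[g\bar T]$. Since $T_Z$ is constant on boxes,
$$\mathbb E[g\bar T]\le\hat{\mathbb E}[gT_Z]+\delta=\hat{\mathbb E}[YT_Z]+\delta=1-2\hat R(Z)+\delta.\tag{9}$$
Combining (7), (8) and (9) proves (6).

If $\rho$ is smaller than every nonzero gap, the added noise only breaks ties, and it does so fairly. Thus $\bar T=T_X$. The identity of means then holds with $Z_{ij}=X_{i_Aj_B}$, whose rank is at most that of $X$. ∎

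### A.4 Completing the proof

Set $\delta=\epsilon/12$, take $q$ from Lemma A.2, and let $\gamma=\delta/(3q^2)$. Let $N$ be as in Lemma 4.1 and let $L=Nq$.

If $d<L^3$, solve (1) exactly, so the empirical bound is immediate. Otherwise run Algorithm 1. Since $\log L\le Cq^4\delta^{-2}$ and $L^3\le d$, both parts of Lemma A.1 apply once $m\ge Cq^4\delta^{-4}d$. This follows from the assumed sample size. The events concerning $\Phi$ and $|T_X-T_{X'}|$ depend only on the triples. Assume that they hold, and fix any labels.

Apply Lemma A.2 to a minimizer of (1), and call the resulting matrix $X$. By Lemma A.1(b),
$$\hat R(X)\le\widehat{\mathrm{OPT}}_r+\delta.$$
Choose $\rho$ small enough that $\bar T=T_X$. Let $U$ range over classes of equal rows of $X$, and $V$ over classes of equal columns. By its definition,
$$\bar z(i,j,k)=\sum_{U,V}w_{UV}(j,k)\,\mathbf 1_U(i)\big(\mathbf 1_V(j)-\mathbf 1_V(k)\big),$$
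where $0\le w_{UV}\le3/2$ depends only on the $\mathcal B$-cells of $j$ and $k$. Thus (3) gives
$$\big|\hat{\mathbb E}[(Y-g)\bar z]\big|\le3q^2\gamma=\delta.$$
The matrix $Z$ in Proposition A.3 is feasible for (2), so
$$\hat R(\hat X)\le\hat R(Z)\le2\hat R(X)+7\delta\le2\,\widehat{\mathrm{OPT}}_r+9\delta.$$
The zero matrix is also feasible, so $\hat R(\hat X)\le1/2$.

For i.i.d. labeled triples, and in either case for $d$, Lemma A.1(b) transfers these bounds to $R$ at an additional cost of at most $3\delta$. The running time follows from Lemma 4.1 and the discussion after (2). ∎

## Appendix B. Proof of Lemma 4.2

Put $S=\zeta(s)$, $S'=\zeta(t)$ and $\tau=\mathbb ET$. The function $\zeta/2$ is the continuous distribution function of the equal mixture of $s$ and $t$. Therefore the laws of $S$ and $S'$ sum to Lebesgue measure on $[0,2]$. Their densities can be written as
$$\tfrac12+\phi\quad\text{and}\quad\tfrac12-\phi,\qquad\text{where }\int_0^2\phi=0.$$
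In particular, $S\ne S'$ and $T=\operatorname{sign}(S-S')$ almost surely. Also,
$$\mathbb E[S-S']=\big(\tfrac12+\Pr(t<s)\big)-\big(\tfrac12+\Pr(s<t)\big)=\tau.$$

We analyze two approximations of $T$, and then average them.

**A threshold approximation.** Let $z_1=\mathbf 1\{S>1\}-\mathbf 1\{S'>1\}$. If $\Pr(S>1)=\pi$, then $\Pr(S'>1)=1-\pi$. So $\mu=\mathbb Ez_1$ equals $2\pi-1$.

The quantity $|T-z_1|$ is one when $S,S'$ are on the same side of 1, and zero otherwise. Its mean is $2\pi(1-\pi)=(1-\mu^2)/2$. Hence
$$\mathbb E\big[|T-z_1|+gz_1\big]=\frac{1-\mu^2}2+g\mu\le\frac{1+g^2}2.\tag{10}$$

**A linear approximation.** Let $z_2=S-S'-g$. Let $\omega$ be the function of period 2 with $\omega(x)=1-x$ on $(0,2)$. Almost everywhere, $\omega$ is odd and equals $\operatorname{sign}(x)-x$ on $(-2,2)$. Thus $|T-z_2|=H(S-S')$, where $H=|\omega+g|$.

Expand the product of the two densities. The terms linear in $\phi$ vanish, because $H$ has period 2 and $\int\phi=0$. This gives
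$$\mathbb E|T-z_2|=\frac12\int_0^2H(x)\,dx-\int_0^2\!\!\int_0^2H(x-y)\phi(x)\phi(y)\,dx\,dy.\tag{11}$$
The first term is $\frac12\int_{-1}^1|u+g|\,du=(1+g^2)/2$.

We claim that the double integral is nonnegative. It is unchanged if $H$ is replaced by its even part. Write $\|x\|$ for the distance from $x$ to $2\mathbb Z$, so that $|\omega(x)|=1-\|x\|$. The even part of $H$ is
$$\frac{|\omega(x)+g|+|\omega(x)-g|}2=\max\{|\omega(x)|,|g|\}=|g|+\big(1-|g|-\|x\|\big)_+.$$
The constant $|g|$ contributes zero to the double integral. Let $\Gamma_u$ be the arc of length $1-|g|$ centered at $u$ on the circle $\mathbb R/2\mathbb Z$. This length is at most half the circumference, so
$$\big(1-|g|-\|x-y\|\big)_+=\int_0^2\mathbf 1_{\Gamma_u}(x)\mathbf 1_{\Gamma_u}(y)\,du.$$
The double integral in (11) therefore equals $\int_0^2\big(\int_{\Gamma_u}\phi\big)^2du\ge0$, as claimed. Since $\mathbb Ez_2=\tau-g$, we obtain
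$$\mathbb E\big[|T-z_2|+gz_2\big]\le\frac{1+g^2}2+g(\tau-g)=\frac{1-g^2}2+g\tau.\tag{12}$$

**Averaging.** We have $z-g/2=(z_1+z_2)/2$, and the map $x\mapsto|T-x|+gx$ is convex. The left side of (4) is therefore at most the average of (10) and (12). The terms in $g^2$ cancel, leaving $\frac12+\frac12g\tau$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 A sketch of the proof

The items have a public order and are secretly divided into two halves. A user follows the public order within each half and reverses it across halves. Each user also has a secret sign that may reverse all her answers. An answer is then a parity of three secret bits, multiplied by a known sign.

Placing one half above the other gets every comparison within a half right, and about half of the remaining comparisons right. Its error is about $1/4$, while an efficient learner's error is about $1/2$. Adding users who follow the public order scales both errors down.

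### C.2 Construction of the instances

Let $\eta=\epsilon/2$, and let $u,v\in\{\pm1\}^n$ be uniform. Call the first $\lceil4\theta n\rceil$ users *hard*. For $j\ne k$, set
$$Y=\begin{cases}\nu\,u_iv_jv_k\operatorname{sign}(j-k)&\text{if $i$ is hard},\\ \operatorname{sign}(j-k)&\text{otherwise},\end{cases}$$
where $\nu$ is a fresh sign with $\Pr(\nu=-1)=\eta$. For $j=k$, let $Y$ be uniform. Define
$$X_{ij}=\begin{cases}u_i(nv_j+j)&\text{if $i$ is hard},\\ j&\text{otherwise}.\end{cases}$$
This matrix has rank at most two, and rank one when $\theta=1/4$.

Consider a hard user and $j\ne k$.

- If $v_j=v_k$, then $T_X=u_i\operatorname{sign}(j-k)$, so $YT_X=\nu$.
- If $v_j\ne v_k$, then $T_X=u_iv_j$, so $YT_X=-\nu v_j\operatorname{sign}(j-k)$.

Averaged over $v$ and $\nu$, the correlation is $(1-2\eta)/2$, and the error is $1/4+\eta/2$. The other users incur no error when $j\ne k$. Thus
$$\mathbb E_{u,v}R(X)\le\theta+\eta/2+O(1/n).$$
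The risk $R(X)$ does not depend on $u$. Changing one coordinate of $v$ changes it by at most $2/n$. By bounded differences,
$$R(X)\le\theta+\epsilon\quad\text{with probability }1-o(1)\text{ over }u,v.\tag{13}$$

### C.3 Completing the proof

Take a 3XOR instance with $2n$ variables, named $(u,v)$, and $(2n)^{3/2-\beta/2}$ equations. Retain the equations whose first variable belongs to $u$ and whose other two belong to $v$. Each equation is retained with probability $1/8+o(1)$, so at least $m+1$ remain with probability $1-o(1)$. Their indices $(i,j,k)$ are independent and uniform subject to $j\ne k$.

Generate $m+1$ comparisons as follows. With probability $1/n$, output a uniform triple $(i,j,j)$ with a uniform label. Otherwise take the next retained equation $(i,j,k,y)$. Give it the label $y\operatorname{sign}(j-k)$ if $i$ is hard, and $\operatorname{sign}(j-k)$ if not.

Run the learner on the first $m$ comparisons. On the last triple, predict a random sign with mean $\hat T(i,j,k)$. Accept if its user is hard and the prediction is wrong.

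In the null case, the last label of a hard user is uniform and independent of the prediction. The acceptance probability is therefore at least $2\theta-o(1)$.

In the planted case, the comparisons are i.i.d. from the distribution of Section C.2, given $u,v$. The acceptance probability is at most $\mathbb E_{u,v}\mathbb E\,R(\hat T)+o(1)$.

Assumption 3.2 now implies
$$\mathbb E_{u,v}\mathbb E\,R(\hat T)\ge2\theta-o(1).$$
Risks lie in $[0,1]$, so discarding the secrets that violate (13) changes this average by $o(1)$. For all large $n$, some $(u,v)$ therefore satisfies both conclusions of the theorem. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.4

### D.1 Bounded scores

Let $\delta=\epsilon/21$. We run Algorithm 1 with rank bound $r+1$ and a tolerance $\gamma$ chosen below. The task is to approximate $\bar z$ by simple functions with total coefficient polynomial in $r$.

**Discretizing the benchmark.** Let $X^0$ have rank at most $r$ and entries in $[-1,1]$. Among the bases of its column space formed by its own columns, choose one of maximum volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Hence
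$$X^0_{ij}=\sum_{\ell=1}^rf_\ell(i)h_\ell(j),\qquad|f_\ell|,|h_\ell|\le1.$$
Round both factors toward zero to multiples of $\sigma/(8r)$, and call their product $X$. Each entry moves by at most $\sigma/4$. So $X$ has entries in $[-2,2]$, and it has at most $q=(17r/\sigma)^r$ distinct rows and at most $q$ distinct columns.

Apply Section A.3 with $\rho=\sigma/2$. If $X^0$ has margin at least $\sigma$ on an example, then $X$ has margin at least $\rho$, and $Y\bar T=1$. Therefore
$$1-\hat{\mathbb E}[Y\bar T]\le2\hat R_\sigma(X^0).\tag{14}$$

**Sampling the distribution functions.** Fix $i,B,B'$, and let $n=\lceil(4/\delta)^3\rceil$. Draw $n$ independent copies of each of $s$ and $t$. Let $\zeta_n$ be the sum of their two empirical distribution functions, and set $\psi_n=\frac12(\zeta_n+\mathbf 1\{\zeta_n>1\})$.

For every $x$, we have $\mathbb E(\zeta_n(x)-\zeta(x))^2\le1/(2n)$. By Appendix B, $\zeta(s)$ has density at most one. Chebyshev's inequality then gives
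$$\Pr\big(\mathbf 1\{\zeta_n(s)>1\}\ne\mathbf 1\{\zeta(s)>1\}\big)\le2n^{-1/3}+\tfrac12n^{-1/3}.$$
Consequently,
$$\mathbb E|\psi_n(s)-\psi(s)|\le2n^{-1/3}\le\delta/2,\tag{15}$$
and the same bound holds at $t$.

**Polynomial approximation.** Let $\xi_0,\dots,\xi_{2n}$ be independent and uniform on $[0,\rho]$. Define
$$\Psi(x_0,\dots,x_{2n})=\tfrac12\mathbb E\big[W+\mathbf 1\{W>1\}\big],\qquad W=\frac1n\sum_{\ell=1}^{2n}\mathbf 1\{x_\ell+\xi_\ell\le x_0+\xi_0\}.$$
This is the convolution of a bounded function with a density, so it is continuous. By the Weierstrass theorem, some polynomial $P$ is within $\delta$ of $\Psi$ on $[-2,2]^{2n+1}$. Its degree $D_0$ and the sum $D_1$ of its absolute coefficients depend only on $\sigma$ and $\epsilon$.

For $j\in B$ and $k\in B'$, draw $J_1,\dots,J_n$ from $b$ conditioned on $B$, and $J_{n+1},\dots,J_{2n}$ from $b$ conditioned on $B'$, all independently. Taking expectations over these draws, set
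$$\tilde z(i,j,k)=\mathbb E\big[P(X_{ij},X_{iJ_1},\dots,X_{iJ_{2n}})-P(X_{ik},X_{iJ_1},\dots,X_{iJ_{2n}})\big].$$
By (15) and Jensen's inequality, $\mathbb E|\bar z-\tilde z|\le3\delta$. The function $|\bar z-\tilde z|$ is at most 4 and is constant on the refined boxes. Lemma A.1(a) therefore gives $\hat{\mathbb E}|\bar z-\tilde z|\le7\delta$.

Substitute the factorization of $X$ into a monomial of $P$. It expands into at most $r^{D_0}$ products of functions bounded by one. After averaging over $J_1,\dots,J_{2n}$, each product is a simple function. By (3) and $|Y-g|\le2$,
$$\big|\hat{\mathbb E}[(Y-g)\bar z]\big|\le14\delta+2D_1r^{D_0}\gamma.$$
Take $\gamma=\delta/(2D_1r^{D_0})$. Proposition A.3 and (14) give
$$\hat R(\hat X)\le2\hat R_\sigma(X^0)+21\delta.$$

Finally, $L=Nq$ satisfies $\log L\le C\gamma^{-2}+r\log(17r/\sigma)$. When $d\ge L^3$, Lemma A.1(a) thus requires only $m\ge Dr^Dd$, for a suitable $D(\sigma,\epsilon)$. When $d<L^3$, we solve (1) exactly and use $\hat R\le\hat R_\sigma$. ∎

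### D.2 Personal item distributions

Keep every user in a singleton cell. In step 3, replace the enumeration of tables by two matrices with rows indexed by $(i,B,B')$ and columns indexed by items. The first has entries
$$\hat{\mathbb E}\big[(Y-g)\mathbf 1\{I=i,\ J\in B,\ K\in B',\ J=j\}\big],$$
and the second uses $K=k$ in place of $J=j$. In step 4, split only the item cells.

A returned test is $f(i,B,B')h(j)$ or $f(i,B,B')h(k)$. It is constant on the new boxes, and tests of this form include all sign-valued simple functions. So Lemma 4.1 still holds. In step 5, drop the rank constraint and choose the best ordering of the cells for each user, allowing ties.

Appendix A then applies with three changes.

1. Apply Lemma A.2 under $a\times b\times b$, with accuracy $\delta/\kappa^2$. Since $p_{ijk}\le\kappa^2a_ib_jb_k$, its conclusion holds under $p$ with accuracy $\delta$.
2. In Lemma A.1(a), allow singleton user cells. There are now at most $L^{d_2}2^{d_1L^2}$ sign functions, so $m\ge CL^2\delta^{-2}d$ suffices for every $d$.
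3. In Section A.3, define $\psi_{iBB'}$ using user $i$'s own item distribution. The two items remain independent given the user and their cells, so (8) holds. Draw a separate representative $j_{iB}$ from that distribution conditioned on $B$, and set $Z_{ij}=X_{ij_{iB}}$ for $j\in B$. The identity of means used in (9) is unchanged.

This proves the empirical bound. The output predictor belongs to a fixed family of size at most $N^{d_2}N^{Nd_1}$. Hoeffding's inequality, applied to this family and to one minimizer of $R$ at rank $r$, gives the bound on expected risk. ∎
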